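# The Price of Compositionality in Stochastic Control: Tight Bounds for Policies with Few Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional methods for stochastic control turn a SpectRL specification into an acyclic graph of reach-avoid tasks and switch between a few stationary policies, which we call modes. We determine, up to a constant factor in the exponent, what fraction of the optimal satisfaction probability such a method can guarantee. For graphs with $n$ edges and an infinite horizon, the fraction is $2^{-\Theta(n)}$ for every number of modes $m$ between $2n+4$ and $2^{cn}$, where $c>0$ is a constant. The exponential loss occurs even when the graph is a path and the task can be solved surely. Policies that never return to an earlier mode, such as those of the Claps algorithm, cannot guarantee any positive fraction, and we attain the optimal exponent by backtracking. Against a benchmark that must finish within $T\ge n^2$ steps, the fraction is $2^{-\Theta(n\min\{1,\log T/\log m\})}$.

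## 1 Introduction

Long control tasks are hard to learn and to verify in one piece, so it is natural to split them. Jothimurugan et al. [2] represent a specification in the SpectRL language [1] by an *abstract graph*, a directed acyclic graph whose edges are reach-avoid tasks. The Claps algorithm of Žikelić, Lechner, Verma, Chatterjee and Henzinger [3] adds formal guarantees for stochastic systems. It learns a policy and a supermartingale certificate for each relevant edge, and runs the edge policies along the path with the best certified probability.

Claps is sound, but its authors note that it may return no policy and that its bounds need not be tight. Better learners and certificates can reduce this gap. We ask how much of it is caused by composition itself. We therefore grant the method perfect low-level policies, exact verification and an arbitrary switching rule, and limit only the number of *modes* between which it switches. In Claps, a mode is an edge policy together with its certificate.

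With $2^{n+2}$ modes nothing is lost, because the policy can track all edges on which the trajectory might currently be. To our knowledge, it was not known whether subexponentially many modes guarantee any positive fraction of the optimum independently of the system. We show that linearly many do, and that $2^{cn}$ modes do not improve the order of the exponent.

**Contributions** We prove the following.

1. Backtracking with $2n+4$ modes retains a fraction $50^{-(n+1)}$ of the optimum in every system. Without backtracking the fraction is zero, already for three edges (Section 4).
2. There is a task on a path of $2d+1$ edges that can be solved surely, but on which every $m$-mode policy succeeds with probability at most $m2^{-d}+\varepsilon$. For instance, with 101 edges and a million modes the probability is below $10^{-9}$ (Section 5).
3. We give matching bounds on the exponent as a function of graph size, number of modes and horizon (Theorem 1).

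## 2 Related Work

**Compositional policies** The methods of [2, 3] follow one path of the abstract graph and multiply the success probabilities of its edges. This bounds the performance of the policy that was found, but gives no approximation ratio relative to the best policy. Our lower bounds concern true probabilities, so no improvement in certificates can avoid them.

**Memory of strategies** Exponential memory requirements are known for winning generalized reachability games [4], and memory for regular objectives has been characterized in several settings [5, 6]. These results concern optimal play. We bound what can be achieved with less memory than optimality requires, allowing randomization and exponentially small success probabilities.

**Resolving nondeterminism online** Letting a policy resolve the choices of an automaton is the idea behind good-for-MDPs automata [7], where no loss is allowed. Paul et al. [8] study randomized resolvers that follow a single run and succeed with probability bounded away from zero. Restricted subset constructions appear in [9], and populations of tokens moving through an automaton appear in [10, 11]. We borrow these ideas. Our tokens carry stacks of states and may fall back along them, which gives a bound for *every* partially ordered automaton [12].

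**Information-theoretic tools** Our lower bounds use standard entropy inequalities. One step of Appendix E is a classical direct product bound for random access codes, in the spirit of [13]. We prove the version that we need.

## 3 Preliminaries

A system evolves by $\mathbf x_{t+1}=f(\mathbf x_t,\mathbf u_t,\omega_t)$, with states in $\mathcal X$, actions in $\mathcal U$ and i.i.d. disturbances $\omega_t$. The initial state has a fixed distribution, possibly a point mass. Policies may be randomized and history dependent. We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$.

**Assumptions** For the positive results, all sets and maps need only be Borel. The negative results use finite Markov decision processes (MDPs) with one initial state. These are systems of the above form, with $\omega_t$ listing a successor for every state-action pair. A finite state space is compact and all maps on it are Lipschitz, so the examples meet the assumptions of [3].

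**Abstract graphs** An abstract graph $G$ is a directed acyclic graph with distinct source and target vertices and a map $\beta$ that assigns a subset of $\mathcal X$ to each vertex and edge. The region of the source is the initial set. As in [3], a trajectory *satisfies* $G$ if there are a source-to-target path $v_0,\dots,v_k$ and times $0=i_0<\dots<i_k$ such that, for all $j$,
$$\mathbf x_{i_j}\in\beta(v_j),\qquad \mathbf x_t\in\beta(v_j,v_{j+1})\quad\text{whenever } i_j\le t\le i_{j+1}.$$
We say that $v_j$ is *crossed* at time $i_j$, and that an edge *avoids* the states outside its region. The trajectory satisfies $G$ *within $T$ steps* if we can take $i_k<T$.

**Definition 1 (Modes).** An *$m$-mode policy* has a set of at most $m$ modes, one of which is initial. At each step it draws the action and the next mode from a joint distribution that depends only on the current state and mode. It is *forward-only* if it never re-enters a mode that it has left.

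On a path with $k$ edges, Claps returns a forward-only policy with $O(k)$ modes.

**Problem Statement** Let $\mathrm{Val}$ be the supremum over all policies of the probability of satisfying $G$. Let $\mathrm{Val}_m$ be the supremum over $m$-mode policies. Let $\mathrm{Val}^T$ be the supremum over all policies for satisfaction within $T$ steps, with $\mathrm{Val}^\infty=\mathrm{Val}$. We study
$$\rho(n,m,T)=\inf\ \mathrm{Val}_m/\mathrm{Val}^T,$$
where the infimum is over all systems and abstract graphs with at most $n$ edges and $\mathrm{Val}^T>0$.

**Theorem 1** (Proof in Appendix F). *There is a constant $c>0$ such that, for all sufficiently large $n$, all $2n+4\le m\le 2^{cn}$ and all $n^2\le T\le\infty$,*
$$\log\frac1{\rho(n,m,T)}=\Theta\Big(n\cdot\min\Big\{1,\frac{\log T}{\log m}\Big\}\Big),$$
*with absolute implied constants.*

## 4 Guarantees for Composition with Backtracking

We first show that some form of backtracking is necessary.

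**Proposition 1** (Proof in Appendix A). *For all $m$ and $\varepsilon>0$, there are a finite system and a path graph with three edges such that $\mathrm{Val}_2\ge\frac12-\varepsilon$, while every forward-only $m$-mode policy succeeds with probability at most $\varepsilon$.*

**Ordered automata** An *ordered automaton* has a finite linearly ordered state set $Q$, with least state $q_{\rm in}$ and greatest state $q_{\rm acc}$, and Borel guards $g(q,q')\subseteq\mathcal X$ that are empty unless $q\le q'$. A run starts at $q_0=q_{\rm in}$ and satisfies $\mathbf x_t\in g(q_t,q_{t+1})$. It accepts on reaching $q_{\rm acc}$. A *route* is a strictly increasing sequence from $q_{\rm in}$ to $q_{\rm acc}$ whose consecutive guards are nonempty. For $S\subseteq Q$, put
$$\delta(S,\mathbf x)=\{q' : \mathbf x\in g(q,q')\text{ for some }q\in S\}.$$

An abstract graph gives an ordered automaton whose states are $q_{\rm in}$, the edges in topological order, and $q_{\rm acc}$. We set $g(e,e)=\beta(e)$. If $e$ enters a vertex $v$ and $e'$ leaves it, we set $g(e,e')=\beta(e)\cap\beta(v)\cap\beta(e')$. In this rule $q_{\rm in}$ counts as entering the source and $q_{\rm acc}$ as leaving the target, both with region $\mathcal X$. All other guards are empty. Satisfaction within $T$ steps is then acceptance by a run with at most $T$ transitions.

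**Definition 2 (Tracker).** A *tracker of size $m$* consists of a family $\mathcal F$ of at most $m$ subsets of $Q$, including $\emptyset$, and a deterministic Borel rule that outputs sets $S_0,S_1,\ldots\in\mathcal F$. The set $S_{t+1}$ may depend on all of $\mathbf x_0,\dots,\mathbf x_t$, subject to
$$S_0\subseteq\{q_{\rm in}\},\qquad S_{t+1}\subseteq\delta(S_t,\mathbf x_t).$$
The tracker *accepts* if $q_{\rm acc}\in S_t$ for some $t$.

A tracker may use unbounded memory to choose its sets. The next lemma shows that a policy needs to remember only the current set.

**Lemma 1** (Proof in Appendix B). *Let $E$ be an event, and suppose that there are $N$ trackers of size $m$ such that every trajectory in $E$ is accepted by at least one of them. Then $\mathrm{Val}_m\ge\sup_\pi\mathbb P^\pi[E]/N$.*

**Challenges** A tracker cannot know whether the current attempt at a subtask is the one that will succeed. Guessing the attempt costs a factor that grows with the horizon. Instead, our trackers keep a *stack* of earlier edges whose safety constraints still hold, and fall back along it when an attempt fails. An accepting run needs only linearly many different stacks, and the list of them can be guessed in advance. A tracker can still be occupied by a long, doomed attempt while the successful one begins. We handle this by running many trackers and always holding enough of them in reserve.

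**Theorem 2** (Proof in Appendix C). *If an ordered automaton has at most $P$ routes, each with at most $K$ transitions, then*
$$\mathrm{Val}_{2K+2}\ge\frac{\mathrm{Val}}{2\cdot25^K P}.$$
*In particular, if an abstract graph has $P$ source-to-target paths, each with at most $k$ edges, then $\mathrm{Val}_{2k+4}\ge\mathrm{Val}/(50\cdot25^kP)$.*

For short horizons, additional modes can be used to reduce the number of guesses.

**Theorem 3** (Proof in Appendix B). *For an ordered automaton, integers $b,T\ge1$ and $B=\lceil|Q|/b\rceil$, we have $\mathrm{Val}_{B2^b}\ge\mathrm{Val}^T/(T+1)^{B-1}$.*

## 5 Lower Bounds for All Compositional Policies

**Challenges** A natural attempt is to chain memory tests of size about $\log m$, each of which the policy fails with constant probability. This gives only $2^{-\Omega(n/\log m)}$. By Theorem 3, an exponent of order $n$ against $2^{cn}$ modes requires an exponentially long horizon. We obtain one by nesting the tests. The specification checks each test only once, but the policy does not know when, so it must stay ready for all of them simultaneously.

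**The nested password game** Fix integers $\alpha,R\ge2$ and $w,d\ge1$. The actions are the digits $0,\dots,\alpha-1$. The system traverses the complete $R$-ary tree of depth $d$, whose nodes are words over $[R]$. Visiting a leaf $\lambda$ means passing through a state $\mathsf{leaf}(\lambda)$. Visiting an inner node $y$ means the following.

1. Pass through $\mathsf{start}(y)$ and then $\mathsf{show}(y,s_y)$. The *password* $s_y$ is a fresh uniform string of $w$ digits.
2. For each child $z=y1,\dots,yR$ in turn:
   - pass through $\mathsf{ask}(z,j)$, with a fresh uniform *question* $j\in[w]$;
   - pass through $\mathsf{key}(z,j,a)$, where the *key* $a$ is the action just taken;
   - visit $z$.

These start, show, ask and key states have *level* $|y|+1$. The key of $z$ is *right* if it equals the $j$-th digit of $s_y$. Only the show state contains the password.

The game stops just after a uniformly random leaf, independent of everything else. To implement this, stop after the $l$-th leaf with probability $1/(R^d-l+1)$. The policy *wins* if the $d$ keys on the branch to the stopping leaf are right. A policy that remembers all passwords gives only right keys.

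**Lemma 2** (Proof in Appendix D). *If $w=1$, every $m$-mode policy wins with probability at most $m\alpha^{-d}+d\sqrt{2\ln\alpha/R}$. This remains true if a fixed sequence of extra states, determined by the key state, is inserted after each key state.*

The main term is exact for $m=\alpha^j$ with $j\le d$, since a policy can remember $j$ passwords and guess the others. A path graph can check the game, by encoding each password in the choice between two consecutive edges.

**Theorem 4** (Proof in Appendix D). *For all $d\ge1$ and $\varepsilon>0$, there are a finite system and a path graph with $2d+1$ edges such that $\mathrm{Val}=1$ and $\mathrm{Val}_m\le m2^{-d}+\varepsilon$ for every $m$.*

For finite horizons we use binary trees and long passwords, and play several games in a row.

**Theorem 5** (Proof in Appendix E). *Let $\alpha=512$, $d\ge20$, $L\ge1$, $m\ge2$ and $w=\lceil2\alpha\log m/d\rceil$. There are a finite system and an abstract graph with $3Ldw\alpha$ edges such that $\mathrm{Val}^T=1$ for $T=7L2^d$, and $\mathrm{Val}_m\le2^{-Ld/8}$.*

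**Remark 1** (Both factors in Theorem 2 are needed). Theorem 4 has $P=1$, so a loss exponential in $k$ is unavoidable. For any $\alpha$, the graph of Appendix E with $L=w=1$ has $k=3d$ and $P=\alpha^d$. With large $R$, Lemma 2 gives $\mathrm{Val}_m\le m/P+\varepsilon$ while $\mathrm{Val}=1$. Letting $\alpha$ grow shows that the dependence on $P$ is optimal.

## 6 Concluding Remarks

Backtracking improves the worst-case guarantee of composition from zero to $2^{-O(n)}$ times the optimum. No method with subexponentially many modes can improve this beyond the constant in the exponent, and we have not tried to optimize that constant.

The results have three limitations. First, Theorems 2 and 3 prove that good Borel policies exist, but do not learn them. Second, these theorems assume an initial distribution. We leave open whether Theorem 2 extends to the worst case over an initial set, as considered in [3]. The lower bounds apply to that setting unchanged. Third, we count modes rather than network weights. A single network that reads an $n$-bit register is not ruled out, although its closed loop has $2^n$ copies of the state space.

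## References

[1] K. Jothimurugan, R. Alur, O. Bastani. A composable specification language for reinforcement learning tasks. NeurIPS 2019.

[2] K. Jothimurugan, S. Bansal, O. Bastani, R. Alur. Compositional reinforcement learning from logical specifications. NeurIPS 2021.

[3] Đ. Žikelić, M. Lechner, A. Verma, K. Chatterjee, T. A. Henzinger. Compositional policy learning in stochastic control systems with formal guarantees. NeurIPS 2023. arXiv:2312.01456.

[4] N. Fijalkow, F. Horn. The surprizing complexity of generalized reachability games. arXiv preprint, 2010.

[5] T. Colcombet, N. Fijalkow, F. Horn. Playing safe. FSTTCS 2014.

[6] P. Bouyer, N. Fijalkow, M. Randour, P. Vandenhove. How to play optimally for regular objectives? ICALP 2023. arXiv:2210.09703.

[7] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. TACAS 2020.

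[8] S. Paul, D. Purser, S. Schewe, Q. Tang, P. Totzke, D.-D. Yen. Resolving nondeterminism by chance. CONCUR 2025. arXiv:2504.10234.

[9] D. Kuperberg, A. Majumdar. Width of non-deterministic automata. STACS 2018.

[10] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. A. Godbole. Controlling a population. Logical Methods in Computer Science, 2019.

[11] E. Hazard, D. Kuperberg. Explorable automata. CSL 2023.

[12] T. Schwentick, D. Thérien, H. Vollmer. Partially-ordered two-way automata: a new characterization of DA. DLT 2001.

[13] A. Ben-Aroya, O. Regev, R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. FOCS 2008.

[14] D. Blackwell. Positive dynamic programming. Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, 415–418, 1967.

# Appendix

## A Proof of Proposition 1

Fix an integer $H$ and $\eta\in(0,1)$. After its initial state, the system runs in blocks. A block begins with $\mathsf{show}(b)$ for a fresh uniform bit $b$. For $h=1,\dots,H$ it then passes through $\mathsf{ask}(h)$ and $\mathsf{key}(h,a)$, where $a\in\{0,1\}$ is the action just taken. After each block, the system enters an absorbing goal with probability $\eta$ and otherwise begins a new block.

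The four vertex regions are the initial state, $\mathsf{show}(0)$, $\mathsf{show}(1)$ and the goal. The first edge is unconstrained. The second avoids keys equal to 1. The third avoids keys equal to 0 and the state $\mathsf{show}(0)$.

The two-mode policy that repeats the last bit shown succeeds whenever the last block has bit 1 and some block has bit 0. This has probability $\frac12-\sum_{r\ge1}\eta(1-\eta)^{r-1}2^{-r}\ge\frac12-\eta$.

Now take a forward-only $m$-mode policy. Let $E_r$ be the event that blocks $r$ and $r+1$ occur, with all keys 0 in the former and all keys 1 in the latter. Success requires that some $E_r$ holds and that, after block $r+1$, the goal comes before any $\mathsf{show}(0)$. Given the past, the latter has probability at most $\eta\sum_{j\ge0}2^{-j}=2\eta$. So the success probability is at most $2\eta\sum_r\mathbb P[E_r]$.

Condition on block $r$ beginning in a given mode, and let $p_h$ be the probability of action 0 at $\mathsf{ask}(h)$ in that mode. The probability that $E_r$ holds with no mode change in the two blocks is at most $\prod_hp_h(1-p_h)\le4^{-H}$. The expected number of blocks is $1/\eta$. There are fewer than $m$ mode changes, and each affects at most two values of $r$. Hence $\sum_r\mathbb P[E_r]\le4^{-H}/\eta+2m$.

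The success probability is therefore at most $2\cdot4^{-H}+4\eta m$. Take $H$ large and $\eta$ small. ∎

## B Proofs of Lemma 1 and Theorem 3

We use the following result.

**Theorem** (Blackwell [14]). *Consider an MDP with Borel state and action spaces, a Borel transition law, a bounded nonnegative Borel reward and a fixed initial distribution. If the supremum of the expected total reward over all policies is finite, then it equals the supremum over deterministic stationary Borel policies.*

*Proof of Lemma 1.* Fix $\pi$. By the union bound, one of the trackers accepts with probability at least $\mathbb P^\pi[E]/N$. Let $\mathcal F$ be its family.

Form an MDP with states $\mathcal X\times\mathcal F$, actions $\mathcal U\times\mathcal F$ and initial state $(\mathbf x_0,S_0)$. Action $(\mathbf u,S')$ at $(\mathbf x,S)$ moves the first component by $f$. It sets the second component to $S'$ if $S'\subseteq\delta(S,\mathbf x)$, and to $\emptyset$ otherwise. As an exception, a state with $q_{\rm acc}\in S$ pays reward 1 and leads to an added sink. There are no other rewards.

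Together, $\pi$ and the tracker form a policy of this MDP with expected reward at least $\mathbb P^\pi[E]/N$. By Blackwell's theorem, a stationary policy achieves this up to an arbitrarily small error. Such a policy is an $m$-mode policy of the original system, with mode set $\mathcal F$. By induction on time, each element of its current mode is the endpoint of a run on the trajectory so far. It therefore earns the reward only on accepted trajectories. ∎

*Proof of Theorem 3.* Cut $Q$ into consecutive intervals $Q_1,\dots,Q_B$ of size at most $b$. For each nondecreasing sequence $j_1,\dots,j_T$ in $[B]$, define a tracker by $S_0=\{q_{\rm in}\}$ and
$$S_t=\delta(S_{t-1},\mathbf x_{t-1})\cap Q_{j_t}\qquad(1\le t\le T),$$
with $S_t=\emptyset$ afterwards. Its size is at most $B2^b$.

A sequence is determined by the multiplicities of $1,\dots,B-1$, so there are at most $(T+1)^{B-1}$ trackers. Given an accepting run with at most $T$ transitions, let $j_t$ be the index of the interval containing $q_t$, and pad the sequence with $B$. This tracker has $q_t\in S_t$ along the run, so it accepts. Apply Lemma 1. ∎

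## C Proof of Theorem 2

Fix a route and rename its states $0,1,\dots,K$. Shorter routes only give smaller bounds. We construct at most $2\cdot25^K$ trackers of size $2K+2$ that together accept every trajectory with an accepting run along this route. Taking all routes and applying Lemma 1 then proves the theorem. For abstract graphs, $K=k+1$.

**Step 1: The stacks of a run.** A *stack* is a strictly increasing sequence of states, which we also view as a set. Its last entry is its *top*. Write $\sigma|\mathbf x$ for the longest prefix of $\sigma$ all of whose entries $q$ satisfy $\mathbf x\in g(q,q)$. Note that $\sigma|\mathbf x\subseteq\delta(\sigma,\mathbf x)$.

Given an accepting run $q_0,q_1,\dots$ along the route, put $\sigma_0=(0)$ and
$$\sigma_{t+1}=\begin{cases}\sigma_t,&\text{if }\sigma_t|\mathbf x_t=\sigma_t\text{ and }q_{t+1}=q_t,\\ \sigma_t|\mathbf x_t\text{ followed by }q_{t+1},&\text{otherwise.}\end{cases}\tag{1}$$
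Each $\sigma_t$ is a stack with top $q_t$.

Let $\Phi(\sigma)=2\,\mathrm{top}(\sigma)-|\sigma|$. In the second case of (1), $\Phi$ changes by $2e+r-1$, where $e=q_{t+1}-q_t\in\{0,1\}$ and $r$ is the number of entries removed in passing from $\sigma_t$ to $\sigma_t|\mathbf x_t$. If $e=1$, the change is positive. If $e=0$, then $\mathbf x_t\in g(q_t,q_t)$, so the first failing entry lies strictly below the top. Then $r\ge2$ and the change is again positive.

List the distinct stacks in order of appearance as $\sigma^1=(0),\sigma^2,\dots,\sigma^\ell$, and add the empty stack $\sigma^0$. Call any list that arises in this way a *skeleton*. Since $\Phi$ starts at $-1$ and never exceeds $2K-1$, we have $\ell\le2K+1$.

The stack $\sigma^{j+1}$ is determined by $\sigma^j$, the bit $e$ and the value $\Phi(\sigma^{j+1})$. So there are at most $\binom{2K}{\ell-1}2^{\ell-1}$ skeletons with a given $\ell$. We will build $2^\ell$ trackers for each, with the skeleton as their family. Their total number is at most
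$$\sum_{\ell\ge1}\binom{2K}{\ell-1}2^{2\ell-1}=2\cdot25^K.$$

**Step 2: A skeleton is a tree.** Fix a skeleton. By (1), every proper prefix of $\sigma^c$ is a prefix of $\sigma^{c-1}$. By induction, it occurs earlier in the list. The indices $0,\dots,\ell$ thus form a tree with root 0, in which the parent $\mathrm{par}(c)$ is obtained by deleting the top of $\sigma^c$. We need the following fact.

$$\text{If }\mathrm{par}(c)\ne c-1,\text{ then }c-1\text{ is a leaf.}\tag{2}$$

Indeed, suppose that $\sigma^{c-1}$ is a proper prefix of $\sigma^{c'}$, so that $c'\ge c$. The prefix property shows successively that it is a proper prefix of each of $\sigma^{c'},\sigma^{c'-1},\dots,\sigma^c$. Then $c-1$ is an ancestor of $c$ with the largest possible index, so it is the parent.

**Step 3: Live nodes.** Now read an arbitrary trajectory. At time 0, the *live* nodes are 0 and 1. A node $j$ *survives* step $t$ if it is live at time $t$ and $\sigma^j|\mathbf x_t=\sigma^j$. A node $c\ge2$ is *born* at step $t$ if it does not survive, node $c-1$ is live at time $t$, and
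$$\sigma^{c-1}|\mathbf x_t=\sigma^{\mathrm{par}(c)},\qquad \mathbf x_t\in g\big(\mathrm{top}(\sigma^{c-1}),\mathrm{top}(\sigma^c)\big).\tag{3}$$
The live nodes at time $t+1$ are the survivors and the born nodes.

By induction on $t$, the live nodes are closed under taking ancestors, so are the survivors, and the parent of a born node is a survivor. Also, (3) implies $\sigma^c\subseteq\delta(\sigma^{c-1},\mathbf x_t)$.

Suppose that the trajectory has an accepting run with this skeleton. Then the node of $\sigma_t$ is live at time $t$. In the first case of (1) this node survives. In the second case the next node satisfies (3), so it survives or is born. In particular, node $\ell$, whose stack contains the accepting state, eventually becomes live.

**Step 4: Tokens.** We move $2^\ell$ numbered tokens on the tree and maintain this invariant:

> All tokens are on live nodes, and the subtree of each live node $j$ holds exactly $2^{\ell-j}$ tokens.

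Initially, nodes 0 and 1 each hold half of the tokens. Step $t$ has three phases. In the last two, ties are broken by token number.

1. Each token on a node $j$ falls back to the node of $\sigma^j|\mathbf x_t$, which is a survivor. No token enters or leaves the subtree of a survivor, and all other subtrees become empty.
2. Consider each born node $c$ whose parent $p$ is not $c-1$. By (2), $c-1$ was a live leaf, so it held $2^{\ell-c+1}$ tokens. By (3), they have all just fallen to $p$. Move half of these tokens to $c$.
3. Consider each born node $c$ with parent $p=c-1$. The subtree of $c$ is empty, and the subtree of any other child $c'$ of $p$ holds at most $2^{\ell-c'}$ tokens. So $p$ itself holds at least
$$2^{\ell-p}-\sum_{c'\ge p+2}2^{\ell-c'}\ge2^{\ell-c}$$
tokens. Move $2^{\ell-c}$ of them to $c$.

Phases 2 and 3 move tokens from a survivor to a child that is not a survivor, so they preserve the counts in the subtrees of survivors. Each born node $c$ ends with exactly $2^{\ell-c}$ tokens in its subtree. The invariant is restored.

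Each token defines a tracker, whose set at time $t$ is the stack of its node. To check this, note that a token moved only in phase 1 goes from $\sigma$ to $\sigma|\mathbf x_t\subseteq\delta(\sigma,\mathbf x_t)$. A token that ends on a born node $c$ began the step in the subtree of $c-1$. Its old stack $\sigma$ therefore contained $\sigma^{c-1}$, and $\sigma^c\subseteq\delta(\sigma,\mathbf x_t)$.

Whenever node $\ell$ is live it holds a token, and that tracker accepts. By Step 3, the trackers of all skeletons cover every trajectory accepted along the route. ∎

## D Proofs of Lemma 2 and Theorem 4

*Proof of Lemma 2.* Let the policy traverse the whole tree, and draw the stopping leaf afterwards. This does not change the winning probability.

Let $M_z$ be the mode on arrival at $\mathsf{ask}(z,1)$, and $M'_\lambda$ the mode on arrival at $\mathsf{leaf}(\lambda)$. At these times the system state is deterministic, so the past and the future are independent given the mode.

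Fix a leaf $\lambda$. Let $s_1,a_1,\dots,s_d,a_d$ be the passwords and keys on its branch, in order of time. Group them as
$$W_0=s_1,\qquad W_i=(a_i,s_{i+1})\quad(1\le i<d),\qquad W_d=a_d.$$
We first show that, for a typical leaf, these groups are almost independent given $M'_\lambda$. Information is measured in nats.

Let $y$ be the ancestor of $\lambda$ at depth $i-1$, and $yr$ its ancestor at depth $i$. The variable $Z_y=(W_0,\dots,W_{i-1})$ is the same for all leaves below $y$. It consists of $2i-1$ digits and is determined before the first child of $y$ is asked. We have Markov chains
$$Z_y\to M_{yr}\to(W_i,M'_\lambda)\qquad\text{and, for }r<R,\qquad Z_y\to M'_\lambda\to M_{y(r+1)}.$$
By the chain rule and data processing,
$$I(Z_y;W_i\mid M'_\lambda)=I(Z_y;W_i,M'_\lambda)-I(Z_y;M'_\lambda)\le I(Z_y;M_{yr})-I(Z_y;M_{y(r+1)}),$$
where the last term is read as 0 if $r=R$. The right side telescopes in $r$. Its average over $\lambda$ is therefore at most $(2i-1)\ln\alpha/R$.

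Let $\mu_\lambda$ be the law of $(W_0,\dots,W_d,M'_\lambda)$. Let $\nu_\lambda$ give each pair $(W_i,M'_\lambda)$ the same law, but make the groups independent given $M'_\lambda$. Then
$$\mathrm{KL}(\mu_\lambda\|\nu_\lambda)=\sum_{i=1}^dI(W_0,\dots,W_{i-1};W_i\mid M'_\lambda),$$
whose average over $\lambda$ is at most $d^2\ln\alpha/R$. By the inequalities of Pinsker and Jensen, the total variation distance $\tau_\lambda$ between the two laws has average at most $d\sqrt{\ln\alpha/(2R)}$.

Write $\nu$ for $\nu_\lambda$ conditioned on $M'_\lambda=v$. Under $\nu$, the probability that $a_i=s_i$ for all $i$ is
$$\sum_{b_1,\dots,b_d}\nu(s_1=b_1)\Big(\prod_{i<d}\nu(a_i=b_i,s_{i+1}=b_{i+1})\Big)\nu(a_d=b_d)\le\prod_{i=1}^d\max_b\nu(s_i=b).$$
For the inequality, bound the first factor by its maximum and sum over $b_1$. This leaves $\nu(s_2=b_2)$ as the first factor, and we repeat.

Let $\hat s(v)$ be the vector of maximizers. The passwords lie in different groups, so the last product equals $\nu(s=\hat s(v))$, where $s=(s_1,\dots,s_d)$. Consequently,
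$$\mu_\lambda[\text{win}]\le\nu_\lambda[s=\hat s(M'_\lambda)]+\tau_\lambda\le\mu_\lambda[s=\hat s(M'_\lambda)]+2\tau_\lambda\le m\alpha^{-d}+2\tau_\lambda.$$
The last step holds because $s$ is uniform under $\mu_\lambda$ and $\hat s$ takes at most $m$ values. Averaging over $\lambda$ proves the bound. Inserting states after key states affects none of these steps. ∎

*Proof of Theorem 4.* Take the game with $\alpha=2$, $w=1$ and $R\ge2d^2/\varepsilon^2$. Add an initial state before it and an absorbing goal after it. After each key state, insert three states $\mathsf{mid}$, $\mathsf{exit}$ and $\mathsf{echo}$, which carry the same node, level and bit.

The graph is the path $u_1,v_1,u_2,\dots,v_d,u_{d+1},u_{d+2}$, with these regions.

- The region of $u_1$ is the initial state, and that of $u_{d+2}$ is the goal.
- For $i\in[d]$, the region of $v_i$ consists of the start and mid states of level $i$. That of $u_{i+1}$ consists of the exit states of level $i$.
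- Write $e_i^0=(u_i,v_i)$ and $e_i^1=(v_i,u_{i+1})$. The edge $e_i^b$ avoids ask states of level less than $i$. It also avoids the show, key and echo states of level $i$ whose bit is not $b$.
- The last edge avoids all ask states.

Suppose that all keys given are right. Cross $u_{i+1}$ at the last exit state of level $i$. Cross $v_i$ at the last start state of level $i$ if the last password of that level is 1, and at the last mid state of level $i$ otherwise. This meets all constraints, so $\mathrm{Val}=1$.

Conversely, suppose that a trajectory satisfies the graph. All edges after $u_{i+1}$ avoid ask states of level $i$, so $u_{i+1}$ is crossed at the last exit state of level $i$. Since this holds for every $i$, the interval from the last start state to the last exit state of level $i$ is spent on $e_i^0$ and $e_i^1$.

Take a key state of level $i$ in this interval, and the most recent show or echo state of level $i$ before it. No state of $\beta(v_i)$ lies between them. They are therefore on the same edge and carry the same bit. Each echo state repeats the preceding key, so by induction all these keys equal the password. In particular, the game is won. Lemma 2 now gives $\mathrm{Val}_m\le m2^{-d}+\varepsilon$. ∎

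## E Proof of Theorem 5

**One game** Take $R=2$. We show that an $m$-mode policy wins with probability at most $2^{-d/8}$ from any initial mode. As before, traverse the whole tree and then draw the leaf $\lambda\in[2]^d$.

Call level $i$ *kept* if $\lambda_i=1$ and the key of the sibling $\lambda_1\cdots\lambda_{i-1}2$ is right. Call it *dropped* if it is not kept and the key of $\lambda_1\cdots\lambda_i$ is right. In a won game every level is kept or dropped. So at least $3d/4$ levels are dropped or at least $d/4$ are kept.

*Dropped levels.* Fix the traversal and $\lambda_1,\dots,\lambda_{i-1}$. If the second child's key is right, then $\lambda_i=1$ does not give a dropped level. If it is wrong, then $\lambda_i=2$ does not. Each level is thus dropped with conditional probability at most $1/2$. By comparison with a binomial variable and Hoeffding's inequality, at least $3d/4$ levels are dropped with probability at most $e^{-d/8}$.

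*Kept levels.* Fix $\lambda$ and a set $J$ of $r=\lceil d/4\rceil$ levels with $\lambda_i=1$. Let $s$ be the uniform vector of the corresponding $r$ passwords on the branch, and let $M$ be the mode on arrival at $\mathsf{leaf}(\lambda)$.

The passwords are drawn before this leaf, and the $r$ siblings are asked after it. Given $M=v$, the siblings' questions and keys are therefore independent of $s$, and the questions are independent and uniform. Let $F_v(s)$ be the probability that all $r$ keys are right for the vector $s$ when the traversal resumes at the leaf in mode $v$. With $p=\lceil w/\alpha\rceil$, Jensen's inequality gives
$$\mathbb P[\text{all levels in }J\text{ are kept}]=\mathbb E[F_M(s)]\le\Big(\sum_v\mathbb E_s[F_v(s)^p]\Big)^{1/p}.$$

Now $F_v(s)^p$ is the probability that $p$ independent continuations are all right. Given these continuations, a uniform $s$ agrees with all of them with probability at most $\alpha^{-D}$, where $D$ is the number of distinct pairs of a level and a question.

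Reveal the $pr$ questions one at a time. Each repeats an earlier question of its level with probability at most $(p-1)/w\le1/\alpha$, and otherwise contributes a factor $1/\alpha$. Hence $\mathbb E[\alpha^{-D}]\le(2/\alpha)^{pr}$, and
$$\mathbb E[F_M(s)]\le m^{1/p}(2/\alpha)^r\le m^{\alpha/w}\,2^{-2d}\le2^{-3d/2}.$$
There are at most $2^d$ sets $J$. The winning probability is thus at most $e^{-d/8}+2^{-d/2}\le2e^{-d/8}$. This is at most $2^{-d/8}$ for $d\ge20$.

**The system** Play $L$ games in sequence, on disjoint sets of states, and then enter an absorbing goal. Number their levels consecutively from 1 to $h=Ld$. One game visits at most $2(2^d-1)+2(2^{d+1}-2)+2^d<7\cdot2^d$ states. Conditioning on the history before each game shows that an $m$-mode policy wins all games with probability at most $2^{-Ld/8}$.

**The graph** For $i\in[h]$, the region of the vertex $u_i$ consists of the start states of level $i$. The region of $u_{h+1}$ is the goal. For every level $i$, question $j$ and digit $a$, add a branch
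$$u_i\to v_{ija}\to v'_{ija}\to u_{i+1}.$$
The region of $v_{ija}$ consists of the show states of level $i$ whose password has $j$-th digit $a$. That of $v'_{ija}$ consists of the key states of level $i$ with question $j$ and key $a$.

Let $N_i$ be the set of all states other than ask states of level at most $i$. The first two edges of the branch have region $N_{i-1}$, and the third has region $N_i$. There are $3hw\alpha$ edges.

A trajectory satisfies this graph exactly when all games are won. If they are won, cross the vertices at the last start, show and key states of each level. Conversely, after $v'_{ija}$ is crossed, no ask state of level $i$ occurs. So it is crossed at the last key state of level $i$. Only one show state of level $i$ follows the last key state of level $i-1$, and level 1 has only one show state. So $v_{ija}$ is crossed at the last show state of level $i$. These key and show states lie on the branch to the stopping leaf, and their regions force the key to be right.

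A policy that remembers the passwords wins all games within $7L2^d$ steps. Both claims follow. ∎

## F Proof of Theorem 1

**Upper bound on $\log(1/\rho)$** A graph with at most $n$ edges has $P\le2^n$ and $k\le n$. Theorem 2 gives $\rho\ge50^{-(n+1)}$ for $m\ge2n+4$. This suffices if $T=\infty$. It also suffices if $m<(n+2)^2$, because then $\log T/\log m\ge1/2$.

Otherwise, also apply Theorem 3 with $|Q|\le n+2$ and $b=\lfloor(\log m)/2\rfloor$. It uses at most $(n+2)\sqrt m\le m$ modes and gives
$$\log(1/\rho)\le\frac{(n+2)\log(T+1)}b=O\Big(\frac{n\log T}{\log m}\Big).$$

**Lower bound on $\log(1/\rho)$** Let $\alpha=512$ and $c=1/(9\alpha^2)$. Apply Theorem 5 with
$$d=\Big\lfloor\min\Big\{\log m,\frac{\log T}4\Big\}\Big\rfloor,\qquad L=\Big\lfloor\frac{cn}{\log m}\Big\rfloor.$$
For large $n$ we have $d\ge20$. Since $m\le2^{cn}$, we have $L\ge1$ and $L\ge cn/(2\log m)$. Since $d\le\log m$, we have $w\le3\alpha\log m/d$, so the graph has at most $9\alpha^2L\log m\le n$ edges. Finally, $7L2^d\le nT^{1/4}\le T$. Hence
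$$\log(1/\rho)\ge\frac{Ld}8=\Omega\Big(n\min\Big\{1,\frac{\log T}{\log m}\Big\}\Big).\qquad∎$$

**Remark 2** (SpectRL formulas). The formula semantics of [3, Appendix A] lets a subtask end at any time after its target is reached, whereas a graph vertex must be crossed inside its region. Theorem 1 also holds for that semantics, with $n$ counting occurrences of $\mathsf{achieve}$ and with $m\ge4n+4$.

For the upper bound, give each occurrence two automaton states, recording whether its target has been seen, and order the occurrences from left to right. Which subtasks can continue, end or begin at time $t$ then depends only on the automaton state and $\mathbf x_t$. This is an ordered automaton with $2n+2$ states, to which Theorems 2 and 3 apply.

For the lower bound, use $\psi_1;\dots;\psi_h;(\mathsf{achieve}\ \text{goal}\ \mathsf{ensuring}\ N_h)$, where $\psi_i$ is the disjunction over $j$ and $a$ of
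$$\big(\mathsf{achieve}\ \beta(v_{ija})\ \mathsf{ensuring}\ N_{i-1}\big);\big(\mathsf{achieve}\ \beta(v'_{ija})\ \mathsf{ensuring}\ N_i\big).$$
This formula has $2hw\alpha+1\le3hw\alpha$ occurrences of $\mathsf{achieve}$. The trajectory must stay in $N_i$ from the chosen key state of level $i$ until the goal. The argument of Appendix E therefore shows that the formula holds exactly when all games are won.
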